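\documentclass[aps,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\stmt}[2]{\par\medskip\noindent{\bf #1.} {\it #2}\par\medskip}
\newcommand{\done}{\hfill$\square$\par\medskip}
\begin{document}

\title{Capacity and number of dichotomies of gated Support Vector Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine rigorously the capacity of Support Vector Machines whose features are copies of the $N$-dimensional input multiplied by gates. For the machines of Buhot and Gordon we treat every gate function and every number $k\le N$ of gates, and obtain the probability of error-free learning up to an exponentially small error. The replica value $2(k+1)$ fails when the gates take one value too often, and we give the correct formula. For arbitrary gates with $k=o(N)$ we find the capacity and the exponential growth rate of the number of dichotomies at every load.
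\end{abstract}

\maketitle

{\it Support Vector Machines} (SVM) classify data by sending them to a feature-space and drawing a hyperplane there~\cite{Vapnik}. A basic measure of what such a machine can learn is its {\it capacity}, the number of randomly labelled patterns that it typically separates. Cover~\cite{Cover} showed that this is twice the dimension $d$ of the feature-space, provided the images of the patterns are in {\it general position}, meaning that any $d$ of them are linearly independent. Gardner's replica approach~\cite{Gardner} can be applied without this hypothesis, but it does not provide a proof.

Buhot and Gordon~\cite{BG} applied it to machines whose feature-space consists of $k+1$ copies of the $N$-dimensional input. Of these copies, $k$ are multiplied by {\it gates} $\phi(\lambda_i)$, where the $\lambda_i$ are projections of the input on orthogonal directions. For odd $\phi$ and $k\ll N$ they found a capacity of $2(k+1)$ patterns per input, whatever the function $\phi$. If $\phi$ is analytic, Cover's theorem applies. But general position fails for their main example, $\phi={\rm sign}$, and for rectified or saturating gates, because $N+1$ patterns with the same gates have dependent images.

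To our knowledge, later work does not settle this problem. Gaussian equivalence theorems~\cite{MRSS,Wen} and Tikhomirov's extension of the Cover--Wendel formula to discrete laws~\cite{Tikhomirov} concern independent coordinates or random features of another form. Gates that split the inputs into disjoint contexts were treated with replicas in~\cite{MCC}. The rank of gated features has been studied for random gates, up to logarithmic factors~\cite{Fiat,MZ}, and for generic inputs~\cite{Karhadkar,MT}. H\"aberle and B\"olcskei~\cite{HB} relax general position by splitting the data into components of constant spanning dimension, and obtain a capacity equal to twice the smallest of these dimensions. That quantity differs from the typical threshold: with sign gates, each component spans only $N$ dimensions.

We prove that, for every non-constant measurable $\phi$ and every $k\le N$, the capacity per input of the machines of~\cite{BG} is
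\begin{equation}
\label{main}
\alpha_c=2\min\left\{D/N,\;p^{-k}\right\}.
\end{equation}
Here $p$ is the largest probability with which a gate takes a single value. The integer $D$ is the number of linearly independent features, which is $(k+1)N$ except for two explicit families of functions. For $k=o(N)$, the replica value is thus correct precisely when $(k+1)p^k\le1$, a condition that some odd functions violate. When the inequality is strict, we show that Cover's whole counting formula survives the loss of general position, with an exponentially small relative error. We also solve the problem for gates that are arbitrary, possibly correlated, functions of the entire input, as long as $k=o(N)$. There we obtain the number of dichotomies above the capacity as well.

The training set consists of $P=\alpha N$ independent patterns $\xi^\mu\in\R^N$, drawn from a common density. The machine is defined by
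\begin{equation}
\Phi(\xi)=g(\xi)\otimes\xi=\{g_0(\xi)\,\xi,\ldots,g_k(\xi)\,\xi\},
\end{equation}
where the {\it gate vector} $g:\R^N\to\R^{k+1}\setminus\{0\}$ is any Borel function and $k\le N$. We write $\nu$ for the law of $g(\xi)$, and put $g^\mu=g(\xi^\mu)$ and $\Phi^\mu=\Phi(\xi^\mu)$. Let $\cN$ be the number of dichotomies $\tau\in\{\pm1\}^P$ for which some weight vector $J$ satisfies $\tau^\mu J\cdot\Phi^\mu>0$ for all $\mu$. Random classes are learned without error with probability
\[
\Pi(P)=2^{-P}\langle\cN\rangle ,
\]
the bracket denoting the expectation. We say that the capacity is $\alpha_c$ if, for each fixed $\epsilon>0$ and $N\to\infty$, $\Pi\to1$ when $\alpha\le(1-\epsilon)\alpha_c$ and $\Pi\to0$ when $\alpha\ge(1+\epsilon)\alpha_c$. The density, the gates, $k$ and $\alpha_c$ may all vary with $N$. For vectors in general position in $\R^d$, Cover's value of $\Pi$ is
\begin{equation}
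W(P,d)=2^{1-P}\sum_{j=0}^{d-1}\binom{P-1}{j},\qquad W(0,d)=1 .
\end{equation}

Our method reduces separability to linear algebra. A set of patterns is called {\it dependent} if their images are linearly dependent, and {\it free} otherwise. A {\it circuit} is a minimal dependent set, and its {\it gate rank} is the dimension spanned by its gate vectors. For $S\subset\{1,\ldots,P\}$ put
\[
S_\mu=\{\mu\}\cup\{\mu'\in S:\mu'<\mu\},
\]
and call $S$ {\it admissible} if $S_1,\ldots,S_P$ are all free. An admissible set is itself free. The first lemma is classical: it combines Zaslavsky's count of regions with Whitney's broken-circuit theorem~\cite{Zaslavsky,Whitney}. A related passage from counting to rank was used for Boolean functions in~\cite{BV}.

\stmt{Lemma 1}{For any vectors $\Phi^1,\ldots,\Phi^P$, the number of admissible sets is $\cN$.}

{\it Proof.} Both numbers are $1$ if $P=0$, and both vanish if $\Phi^1=0$. Otherwise, a separable dichotomy of $\Phi^2,\ldots,\Phi^P$ is realized on an open convex cone of weights. It has two separable extensions if this cone meets $(\Phi^1)^\perp$, and one if not. So $\cN$ is the count for $\Phi^2,\ldots,\Phi^P$ plus the count for their projections on $(\Phi^1)^\perp$. Admissible sets obey the same recursion, the two terms corresponding to $1\notin S$ and $1\in S$. \done

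We next need to know how small a circuit can be. If the inputs could be chosen generically with the gates held fixed, a circuit of gate rank $r$ would have more than $rN$ elements. This is a form of the matroid union theorem~\cite{Edmonds,Whiteley}. Our gates are functions of the inputs, so that argument is not available. The next lemma bounds what this dependence can cost. The gates $g=(\xi_1,\ldots,\xi_r)$ show that the bound is sharp.

\stmt{Lemma 2}{Almost surely, every circuit $I$ of gate rank $r$ satisfies
\[
|I|>rN-\binom r2\ge r\,(N-k/2).
\]}

{\it Proof.} We use two standard facts about semialgebraic sets~\cite{vdD}. A semialgebraic map does not increase dimension. If $X$ is mapped semialgebraically to $\R^N$, then almost every fiber is empty or has dimension at most $\dim X-N$.

Put $\ell=\min(r,N)$. As $r\le N+1$, we have $rN-\binom r2=\ell N-\binom\ell2$. There are $\ell$ patterns of $I$, say $1,\ldots,\ell$, and $\ell$ gate coordinates, such that the restrictions $h^1,\ldots,h^\ell\in\R^\ell$ of their gate vectors are linearly independent. The choices of $I$, of the patterns and of the coordinates are finite in number, so we fix them in advance. Almost surely $\xi^1,\ldots,\xi^\ell$ are linearly independent.

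Let $\cM_\ell$ be the set of matrices of rank $\ell$ in the span of the $h^\mu(\xi^\mu)^T$ with $\mu\in I\setminus\{1,\ldots,\ell\}$. Thus $\dim\cM_\ell\le|I|-\ell$. For $j=\ell,\ldots,1$ define
\begin{align*}
\cM_j'&=\{M\in\cM_j:\ \xi^j\hbox{ lies in the row space of }M\},\\
\cM_{j-1}&=\{M-a\,h^j(\xi^j)^T\hbox{ of rank }j-1:\ M\in\cM_j',\ a\in\R\}.
\end{align*}
The set $\cM_j$ does not depend on $\xi^j$. The pairs $(M,\xi)$ with $M\in\cM_j$ and $\xi$ in its row space form a set of dimension at most $\dim\cM_j+j$. Since $\xi^j$ has a density, almost surely $\cM_j'$ is empty or
\[
\dim\cM'_j\le\dim\cM_j-(N-j).
\]
For given $M$, at most one value of $a$ lowers the rank, because a nonzero $j\times j$ minor of $M$ becomes a nonzero affine function of $a$. Hence $\dim\cM_{j-1}\le\dim\cM_j'$, whatever the value of $h^j$.

If $I$ is a circuit as above, then $\sum_{\mu\in I}a_\mu h^\mu(\xi^\mu)^T=0$ with all $a_\mu\ne0$. By descending induction on $j$, every nonzero multiple of $\sum_{i\le j}a_ih^i(\xi^i)^T$ belongs to $\cM'_j$. Therefore
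\[
1\le\dim\cM_1'\le|I|-\ell-\sum_{j=1}^\ell(N-j)=|I|-\ell N+\binom\ell2 .
\]
The second inequality of the lemma follows from $r\le k+1$. \done

The last tool is a union bound over subspaces, of the kind used in matroid sampling~\cite{Karger}. Consider $n$ independent, identically distributed vectors. Each is marked independently, with a probability that may depend on its value. Unless we say otherwise, all are marked. Let $m(V)$ be the expected number of marked vectors in a fixed subspace $V$.

\stmt{Lemma 3}{Let $r\ge0$, $t>0$ and $0<\epsilon<1$. The probability that some subspace $V$, spanned by $r$ of the vectors and satisfying $m(V)\le(1-\epsilon)t$, contains at least $r+t$ marked vectors is at most $n^re^{-\epsilon^2t/2}$.}

{\it Proof.} Choose the $r$ spanning vectors and condition on them. The number of other marked vectors in $V$ is binomial with mean at most $(1-\epsilon)t$. By Chernoff's bound it reaches $t$ with probability at most $e^{t[\epsilon+\ln(1-\epsilon)]}\le e^{-\epsilon^2t/2}$. \done

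We begin with arbitrary gates. Their law enters through a chain of subspaces of $\R^{k+1}$, built as in the Harder--Narasimhan filtration~\cite{HN}. Start from $V_0=\{0\}$. As long as $\nu(V_{j-1})<1$, choose $V_j\supsetneq V_{j-1}$ so as to minimize
\begin{equation}
\rho_j=\frac{d_j}{w_j},\qquad d_j=\dim V_j-\dim V_{j-1},\qquad w_j=\nu(G_j),\qquad G_j=V_j\setminus V_{j-1}.
\end{equation}
The minimum exists because $\nu(V)$ is upper semicontinuous on each Grassmannian. We have $\rho_j\le\rho_{j+1}$, since otherwise $V_{j+1}$ would have been a better choice than $V_j$. Let $s(y)=-y\ln y-(1-y)\ln(1-y)$.

\stmt{Theorem 1}{Let $N\to\infty$ with $k=o(N)$. For any input density and any gates, the capacity is
\begin{equation}
\label{general}
\alpha_c=2\rho_1=2\min_{V\neq\{0\}}\frac{\dim V}{\nu(V)} .
\end{equation}
If $P\to\infty$ with $\ln P=o(N)$, then $P^{-1}\ln\cN-\Sigma\to0$ in probability, where
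\begin{equation}
\label{entropy}
\Sigma=\sum_jw_j\,s(y_j),\qquad y_j=\min\left\{\frac12,\frac{\rho_j}{\alpha}\right\}.
\end{equation}}

{\it Proof.} For any subspace $V$, comparing $V_j$ with the competitor $V_{j-1}+(V\cap V_j)$ gives
$\rho_j\,\nu(V\cap G_j)\le\dim(V\cap V_j)-\dim(V\cap V_{j-1})$. Summing over $j$,
\begin{equation}
\label{key}
\sum_j\rho_j\,\nu(V\cap G_j)\le\dim V .
\end{equation}
Fix $0<\epsilon<1$ and suppose that $\ln P=o(N)$. Mark the patterns whose gate vector lies in $G_j$ with a probability not exceeding $(1-\epsilon)\rho_j/\alpha$, and let $S$ be the marked set. We claim that $S$ is admissible with probability tending to one.

By (\ref{key}), $m(V)\le(1-\epsilon)N\dim V$. Apply Lemma 3 to the gate vectors, with $t=r(N-k/2-2)$ and $\epsilon/2$ in place of $\epsilon$. For large $N$, outside an event of probability at most $\sum_{r\ge1}P^re^{-\epsilon^2rN/16}\to0$, every subspace of dimension $r\ge1$ spanned by gate vectors contains fewer than $r(N-k/2-1)$ marked ones. It then contains at most $r(N-k/2)$ gate vectors of any $S_\mu$. By Lemma 2 no $S_\mu$ contains a circuit, which proves the claim.

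If $\alpha\le2(1-\epsilon)\rho_1$, then $P\le2(k+1)N$ and we may mark every pattern with probability $1/2$. Lemma 1 gives $\Pi\to1$. If $\alpha\ge2(1+\epsilon)\rho_1$, the number of patterns of a uniformly chosen $S$ with gate vector in $V_1$ is binomial, with mean at least $(1+\epsilon)Nd_1$. Their images lie in $V_1\otimes\R^N$, of dimension $Nd_1$. So $S$ is dependent with probability tending to one, and $\Pi\to0$. This proves (\ref{general}).

To bound $\cN$ from below, put $y^\mu=y_j$ when $g^\mu\in G_j$, and mark pattern $\mu$ with probability $(1-\epsilon)y^\mu$. Let $Q_\epsilon(S)$ be the probability of the outcome $S$ given the patterns. The variable $-\ln Q_\epsilon(S)$ is a sum of $P$ independent terms with uniformly bounded second moments. By concavity of $s$, each has mean at least $(1-\epsilon)\Sigma$. So with probability tending to one, $S$ is admissible and $Q_\epsilon(S)\le e^{-P[(1-\epsilon)\Sigma-\epsilon]}$. By Markov's inequality, with probability tending to one the patterns are such that these sets carry $Q_\epsilon$-mass at least $1/2$. Then
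\[
\cN\ge\tfrac12\,e^{P[(1-\epsilon)\Sigma-\epsilon]} .
\]

To bound $\cN$ from above, note that $\beta_j=\ln[(1-y_j)/y_j]$ is nonnegative and nonincreasing in $j$. If a free set $S$ has $n_j$ gate vectors in $G_j$, then $n_1+\cdots+n_j\le N(d_1+\cdots+d_j)$ for all $j$. Summation by parts gives
\[
\sum_j\beta_jn_j\le N\sum_j\beta_jd_j=P\sum_jw_jy_j\beta_j ,
\]
where we used that $Nd_j=Pw_jy_j$ whenever $\beta_j>0$. Thus every admissible set satisfies
\[
-\ln Q_0(S)\le-\sum_\mu\ln(1-y^\mu)+P\sum_jw_jy_j\beta_j .
\]
As $Q_0$ has total mass one, the right side also bounds $\ln\cN$. Its mean is $P\Sigma$ and its variance is at most $P$. Letting $\epsilon\to0$ in the lower bound completes the proof. \done

The capacity therefore reaches $2(k+1)$ when no subspace is overloaded, in the sense that $\nu(V)\le\dim V/(k+1)$ for all $V$. Correlations between gates play no other role, and no moments are needed. For gates that are indicators of disjoint contexts, (\ref{general}) is twice the inverse of the largest context probability. This agrees with the zero-margin replica result of~\cite{MCC} for random points.

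We now come to the machines of Ref.~\cite{BG}, for which much more can be said. The input is standard Gaussian and $g=(1,\phi(\xi\cdot B_1),\ldots,\phi(\xi\cdot B_k))$, with orthonormal $B_i$ and $1\le k\le N$. A rotation of the input acts invertibly on the features, so we may take $\xi\cdot B_i=\xi_i$. The Borel function $\phi$ is only assumed not to be constant almost everywhere (a.e.). With $\lambda$ a standard Gaussian variable, set
\[
p=\max_a\Pr[\phi(\lambda)=a]<1 ,
\]
and read $p^{-k}=\infty$ if $p=0$. A subspace $V$ of dimension $r\ge1$ meets $\{g_0=1\}$, if at all, in an affine space on which $r-1$ coordinates determine the other $k+1-r$. The coordinates being independent, we obtain, as in Odlyzko's lemma~\cite{Odlyzko},
\begin{equation}
\label{odl}
\nu(V)\le p^{\,k+1-r}.
\end{equation}
Equality is reached by fixing $k+1-r$ gates at their most likely value. For $p>0$, the logarithm of $r\,p^{\,r-k-1}$ is strictly concave in $r$, so its minimum is attained only at $r=1$ or $r=k+1$. Hence, also for $p=0$,
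\begin{equation}
\label{gap}
\rho_1=\min\{k+1,\,p^{-k}\},\qquad \rho_1\,p^{\,k+1-r}<r\quad\hbox{for }2\le r\le k .
\end{equation}

Write $f_J(\xi)=J\cdot\Phi(\xi)=\sum_jJ_{0j}\xi_j+\sum_{i\ge1,\,j}J_{ij}\phi(\xi_i)\xi_j$, with the convention $J_{ij}=0$ for $i>k$. Let $E$ be the orthogonal complement of $\{J:f_J=0\hbox{ a.e.}\}$, and let $D=\dim E$. The images lie in $E$ almost surely. Put $\sigma(x,x')=[\phi(x)-\phi(x')]/(x-x')$. For $i\ne j$, the mixed divided difference of $f_J$ at $\xi_i\in\{x,x'\}$ and $\xi_j\in\{z,z'\}$ is
\begin{equation}
\label{mixed}
J_{ij}\,\sigma(x,x')+J_{ji}\,\sigma(z,z') .
\end{equation}
Unless $\phi$ is affine, $f_J=0$ a.e.\ thus forces $J_{ij}=J_{ji}=0$. The remaining terms $\xi_j[J_{0j}+J_{jj}\phi(\xi_j)]$ must then be constants with sum zero. In the affine case it suffices to count monomials. We find
\begin{equation}
\label{D}
D=\begin{cases}
(k+1)N-\binom k2&\hbox{if }\phi(x)=a+bx\hbox{ a.e.},\\
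(k+1)N-(k-1)&\hbox{if }\phi(x)=a+b/x\hbox{ a.e.},\\
(k+1)N&\hbox{otherwise.}
\end{cases}
\end{equation}
In all cases $(k+1)N/2\le D\le2N^2$.

Call a set of patterns {\it overfull} if it has more than $D$ elements, or more than $N$ elements with the same gate vector. Such a set is almost surely dependent. Our main result says that these two obstructions are essentially the only ones. From now on $C$ and $c$ are positive constants that depend only on $\phi$, and may change from line to line.

\stmt{Theorem 2}{For all $1\le k\le N$ and all $n,P\ge1$, the following statements hold.

{\rm(a)} The probability that $n$ patterns are dependent without being overfull is at most $Ce^{-cN}$.

{\rm(b)} If $(k+1)p^k<1$, then
\begin{equation}
\label{stable}
\left(1-CPe^{-cN}\right)W(P,D)\le\Pi(P)\le W(P,D).
\end{equation}

{\rm(c)} If $(k+1)p^k>1$, and $P_0$ is binomial with parameters $P$ and $p^k$, then
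\begin{equation}
\label{unstable}
\left|\Pi(P)-\langle W(P_0,N)\rangle\right|\le Ce^{-cN}.
\end{equation}

{\rm(d)} For any sequence $k=k(N)\le N$, the capacity is given by Eq.~(\ref{main}).}

Lemma 2 alone is not enough for this: it leaves a gap of $\binom k2$ patterns, which is comparable to $D$ when $k$ is of order $N$. We close the gap by excluding large circuits directly. By adjusting $C$, we may assume throughout that $N$ is large.

\stmt{Lemma 4}{There are $\eta>0$ and $k_0$, depending only on $\phi$, with the following property. Outside an event of probability $Ce^{-cN}$, a sample of $D$ patterns has no circuit of size at least $(1-\eta)D$, and if $k>k_0$ it has none of size at least $D/4$.}

{\it Proof.} We first cut the input space into cells, in the spirit of the decomposition of~\cite{HB}. Let $U$ be the span of $1$, $x$, $\phi(x)$ and $x\phi(x)$, modulo null functions. Call a subset of $\R$ of positive measure {\it pure} if each $u\in U$ is either zero a.e.\ or nonzero a.e.\ on it. Every set of positive measure has a pure subset: take a subset of positive measure on which the space of a.e.\ vanishing $u$ has maximal dimension. A maximal disjoint family of pure sets is therefore a countable partition of $\R$, up to a null set. Its members are called {\it pieces}, and products of $N$ pieces are called {\it cells}.

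On each cell, every function of $U^{\otimes N}$, and in particular every $f_J$, is zero a.e.\ or nonzero a.e. This follows by induction on $N$. Expand the function in a basis of the restriction of $U$ to the last piece. If one coefficient is nonzero a.e., then so is the function, by purity and Fubini's theorem.

For a circuit $I$ among the $D$ patterns, let
\[
Z=\{J\in E:\ f_J(\xi^\mu)=0\hbox{ for all }\mu\in I\},\qquad \dim Z=D-|I|+1\ge1 .
\]
Almost surely, for every circuit $I$, every $J\in Z$ and every $\mu\in I$, the function $f_J$ vanishes a.e.\ on the cell of $\xi^\mu$. Indeed, $Z$ is already determined by the patterns of $I\setminus\{\mu\}$. Condition on these, and take a basis of the space that they determine. For each basis element, there is probability zero that $\xi^\mu$ is a zero of $f_J$ in a cell where $f_J\ne0$ a.e.

We shall find constants $C_1$ and $\eta>0$ such that, outside an event of probability $Ce^{-cN}$, all circuits satisfy
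\begin{equation}
\label{two}
|I|\ge D/4\ \Longrightarrow\ \dim Z\le C_1N,\qquad\quad |I|\ge(1-\eta)D\ \Longrightarrow\ Z=\{0\}.
\end{equation}
This suffices. As $Z\ne\{0\}$, the second implication excludes $|I|\ge(1-\eta)D$. The first turns $|I|\ge D/4$ into $|I|>D-C_1N$, which is at least $(1-\eta)D$ once $k\ge2C_1/\eta$.

We shall use the following consequence of Lemma 3. Let $h(\xi)$ have at most $2k$ components, and fix $0\le\theta<\theta'<1$. Outside an event of probability $Ce^{-cN}$, every set $I$ satisfies
\begin{equation}
\label{lln}
|I|\ge\theta'D\ \Longrightarrow\ \Pr[h(\xi)\in V_I]>\theta,\qquad V_I={\rm span}\{h(\xi^\mu):\mu\in I\},
\end{equation}
where $\xi$ is a new pattern. To see this, take $t=\theta'D-2k$ and sum over $r\le2k$. Since $2k\le4D/N$, the total is at most $(2k+1)D^{2k}e^{-cD}$, and the prefactor is $e^{o(D)}$ uniformly in $k$. We now prove (\ref{two}), distinguishing two cases.

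{\it First case: $\phi(x)=bx+\psi(x)$ for some $b\in\R$, with $\psi$ constant a.e.\ on each piece.} Put $h=(1,\psi(\xi_1),\ldots,\psi(\xi_k))$. On each cell, $f_J$ agrees a.e.\ with a polynomial whose linear part is $\sum_j\xi_j\sum_{i\ge0}J_{ij}h_i$. If $J\in Z$, this polynomial is zero for the cells of the patterns of $I$.

If $\psi$ is constant a.e., the polynomial is the same for all cells, so $Z=\{0\}$. Otherwise the largest atom $\tilde p$ of $\psi(\lambda)$ is less than one. Each of the $N$ columns of $J\in Z$ is orthogonal to $V_I$. Together with (\ref{odl}) for $\psi$, this gives
\[
\dim Z\le N\,{\rm codim}\,V_I,\qquad \Pr[h\in V_I]\le\tilde p^{\;{\rm codim}\,V_I}.
\]
By (\ref{lln}) with $\theta=1/8$, the codimension is bounded when $|I|\ge D/4$. By (\ref{lln}) with $\theta=\tilde p$, it is zero when $|I|\ge(1+\tilde p)D/2$. This proves (\ref{two}).

{\it Second case: $\phi$ is not of that form.} Then there are pieces $A$ and $A'$, possibly equal, such that $\sigma$ is not constant a.e.\ on $\Omega=(A\times A)\cup(A'\times A')$. Say that $I$ {\it sees} a pair of coordinates $i<j$ if each of the rectangles $A\times A$, $A\times A'$, $A'\times A$ and $A'\times A'$ contains $(\xi_i^\mu,\xi_j^\mu)$ for some $\mu\in I$. For such a pair and $J\in Z$, the expression (\ref{mixed}) vanishes a.e.\ on $\Omega\times\Omega$. Since $\sigma$ is not constant on $\Omega$, this forces $J_{ij}=J_{ji}=0$.

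Let $\omega>0$ be the smallest probability of these rectangles, and fix an integer $L$ with $(1-\omega)^L\le1/8$. We apply Hoeffding's inequality to at most $4N^2+(4N^2)^L$ events. Outside an event of probability $Ce^{-cN}$, two things then hold:

(i) for each pair and each rectangle, more than $\omega D/2$ patterns fall in the rectangle;

(ii) for any $L$ disjoint pairs, with one rectangle chosen for each, fewer than $D/4$ patterns avoid all $L$ rectangles.

If $|I|\ge D/4$, then by (ii) there are no $L$ disjoint unseen pairs. All unseen pairs meet a maximal disjoint family of them, so there are at most $2LN$ unseen pairs. An element of $Z$ is supported on the entries belonging to these pairs, on the row $J_{0j}$ and on the diagonal $J_{jj}$. Hence $\dim Z\le(4L+2)N$.

If $|I|\ge(1-\omega/2)D$, then by (i) all pairs are seen, and $f_J=\sum_j\xi_j[J_{0j}+J_{jj}\phi(\xi_j)]$ for $J\in Z$. As $f_J$ vanishes a.e.\ on a cell, $J_{0j}=0$ for $j>k$. So $f_J$ is a linear form in $h=(\xi_i,\xi_i\phi(\xi_i))_{i\le k}$, and this form vanishes on $V_I$.

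Since $U$ has finite dimension, its elements are determined by their restrictions to finitely many pieces. By purity, there is then $p'<1$ with $\Pr[u(\lambda)=0]\le p'$ for all nonzero $u\in U$. If also $|I|\ge(1+p')D/2$, then (\ref{lln}) gives $\Pr[f_J=0]>p'$. Conditioning on all coordinates but one, we see that each term of $f_J$ must be constant a.e. So $f_J$ is constant, and this constant is zero. As $J\in E$, we get $J=0$. This proves (\ref{two}) and the lemma. \done

{\it Proof of Theorem 2.} (a) We may assume $n\le D$, and complete the sample to $D$ patterns when using Lemma 4. Let $I$ be a circuit of gate rank $r$ among the $n$ patterns. If $r=1$, its gate vectors are equal, because $g_0=1$. By Lemma 2, $|I|>N$, and the sample is overfull. It remains to deal with $r\ge2$. Enlarge $k_0$ so that $(k+1)p^{(k+1)/2}\le1/8$ for all $k>k_0$.

Suppose that $k>k_0$. Lemma 2 gives $|I|>rN/2$. If $r>(k+1)/2$, then $|I|>D/4$, which Lemma 4 excludes. If $r\le(k+1)/2$, then by (\ref{odl}) every subspace of dimension $r$ has $m(V)\le N/8$. Lemma 3, with $t=rN/4$ and $\epsilon=1/2$, bounds the probability of such circuits by $\sum_{r\ge1}D^re^{-rN/32}\le Ce^{-cN}$.

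Suppose that $k\le k_0$. If $r=k+1$, then $|I|>D-\binom{k_0+1}{2}\ge(1-\eta)D$, which Lemma 4 excludes. By (\ref{gap}), there is $0<\epsilon<1/3$, depending only on $\phi$, such that $\rho_1p^{\,k+1-r}\le(1-3\epsilon)r$ for $2\le r\le k$. If $n\le(1+\epsilon)\rho_1N$, subspaces of these dimensions have $m(V)\le(1-2\epsilon)rN$. Lemmas 2 and 3, with $t=r(N-k/2-1)$, then bound the probability of the remaining circuits by $Ce^{-cN}$. If instead $(1+\epsilon)\rho_1N<n\le D$, then $\rho_1=p^{-k}$. A most likely gate vector is then expected more than $(1+\epsilon)N$ times, and the sample is overfull except with probability $e^{-cN}$.

(b) The numbers $(k+1)p^k$ tend to zero, so those below one are at most $1-\epsilon$ for some $\epsilon=\epsilon(\phi)>0$. By Lemma 3 with $r=1$ and $t=N$, a sample of $n\le D$ patterns is overfull with probability at most $Ce^{-cN}$. By (a), the same kind of bound holds for the probability that it is dependent. There are exactly $2^PW(P,D)$ sets $S$ with $|S_P|\le D$, and almost surely no other set is admissible. Each of them fails to be admissible with probability at most $CPe^{-cN}$. Lemma 1 gives (\ref{stable}).

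(c) Only finitely many $k$ are concerned, and $q=p^k>1/(k+1)\ge2^{-k}$ implies $p>1/2$. One gate vector has probability $q$, and we call its patterns {\it frozen}. Every other gate vector has probability at most $q(1-p)/p$. Choose $\epsilon>0$ with $(1+\epsilon)/q<k+1$ and $(1+\epsilon)(1-p)/p\le1-\epsilon$.

Let $\delta_n$ be the probability that $n$ patterns are dependent while at most $N$ of them are frozen. For $n>(1+\epsilon)N/q$, Chernoff's bound gives $\delta_n\le e^{-cn}$. For smaller $n$ we have $n\le D$. By Lemma 3 with $r=1$ and $t=N$, the probability that another gate vector occurs more than $N$ times is at most $Ce^{-cN}$. So (a) gives $\delta_n\le Ce^{-cN}$.

Now draw $S$ uniformly. For each $n$, the expected number of indices $\mu$ with $|S_\mu|=n$ is at most $2$. By Lemma 1, $\Pi(P)$ is therefore within $2\sum_n\delta_n\le Ce^{-cN}$ of the probability that no $S_\mu$ has more than $N$ frozen patterns. Given that there are $P_0\ge1$ frozen patterns, this event says that $S$ contains fewer than $N$ of the first $P_0-1$. Its probability is $W(P_0,N)$, also when $P_0=0$, and (\ref{unstable}) follows.

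(d) If $(k+1)p^k<1$, then $D/N<p^{-k}$, and we use (b) and the law of large numbers. Otherwise $k$ is bounded, and we use Theorem 1 with (\ref{gap}) and (\ref{D}). \done

For $\phi={\rm sign}$ and $\phi(x)=\max(x,0)$ we have $p=1/2$. The capacity is then $2(k+1)$ all the way to $k=N$, and (\ref{stable}) holds for every $k\ge2$. Since $\cN\le2^PW(P,D)$ almost surely, (\ref{stable}) also describes individual training sets. By Markov's inequality, $\cN$ is within a factor $1-e^{-cN/2}$ of Cover's number, except with probability $CPe^{-cN/2}$. The shape of the transition follows too. If $H$ is the standard Gaussian tail function, then $\Pi\to H(x)$ at $P=2D+x\sqrt{2D}$.

The inequality in (b) has to be strict. For $\phi={\rm sign}$ and $k=1$, the images $(\xi,\pm\xi)$ lie in two complementary subspaces, and $\Pi=\langle W(P_0,N)\,W(P-P_0,N)\rangle$. At $P=4N$ this tends to the probability that two centered Gaussians with correlation $-1/3$ are both negative. That is about $0.196$, whereas Cover's value is $1/2$.

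When $(k+1)p^k>1$, the frozen patterns all face one simple perceptron, which saturates before the rest of the machine. This happens within the class considered in~\cite{BG}. Take the odd function equal to ${\rm sign}(x)$ for $|x|>2$ and to zero elsewhere, so that $p\simeq0.9545$. With $k=10$ the capacity is about $3.19$ instead of $22$.

In this regime the chain of Theorem 1 has two steps, the frozen line and the whole space. Indeed, convexity gives $p^{\,k+1-r}-q\le(r-1)(1-q)/k$, with $q=p^k$. Thus
\begin{equation}
\Sigma=q\;s\!\left(\min\left\{\frac12,\frac1{\alpha q}\right\}\right)+(1-q)\;s\!\left(\min\left\{\frac12,\frac k{\alpha(1-q)}\right\}\right).
\end{equation}
The number of dichotomies has a second transition at $\alpha=2k/(1-q)$, where the remaining weights saturate. Finally, for $\phi(x)=x$ and $k$ proportional to $N$, Eqs.~(\ref{main}) and (\ref{D}) give a capacity smaller than $2\rho_1$ by the factor $1-k/2N+o(1)$. The range $k=o(N)$ of Theorem 1 therefore cannot be enlarged.

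To conclude, the capacity of a gated SVM with $k=o(N)$ is fixed by the most heavily loaded subspace of its gate vectors. For the machines of Buhot and Gordon, we have proved the replica capacity where it is valid, corrected it where it is not, and extended it to every gate function and every $k\le N$. Away from the borderline $(k+1)p^k=1$, we have obtained the learning probability at finite size with exponential accuracy. Our arguments use the randomness of the classes and ignore distances in feature-space. They do not address the margin, the generalization error or the robustness, which were also studied in~\cite{BG}.

\end{document}
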